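# Optimal Semicouplings on Growing Cubes Can Diverge in Dimension $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two equivariant random measures of unit intensity on $\mathbb R^d$, the first absolutely continuous, with finite mean quadratic transportation cost. Their optimal coupling is the limit of optimal semicouplings on large cubes, averaged over the position of the cube. We show that for $d\ge3$ this averaging cannot be omitted. There is an ergodic pair, admitting an equivariant coupling of bounded displacement, whose optimal semicouplings on centred dyadic cubes converge vaguely to zero along a subsequence. This disproves Theorem 1.3 of arXiv:1206.3672. More precisely, uniform averaging over translations of the cube gives convergence for all pairs if and only if the range of the translations stays comparable to the size of the cube. In our examples the first measure vanishes on part of the space.

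## 1. Introduction and Statement of Main Results

Let $\mathbb Z^d$ act on a compact metric probability space $(\Omega,\mathbb P)$ by measure preserving maps $\omega\mapsto\omega+z$. A random measure $\lambda^\bullet$ on $\mathbb R^d$ is *equivariant* if $\lambda^{\omega+z}(\cdot+z)=\lambda^\omega$. We call a pair $(\lambda^\bullet,\mu^\bullet)$ of equivariant random measures of unit intensity *admissible* if $\lambda^\bullet$ is absolutely continuous and some equivariant coupling has finite mean cost
$$\mathfrak C(q^\bullet)=\mathbb E\int_{\mathbb R^d\times[0,1)^d}|x-y|^2\,q^\bullet(dx,dy).$$
Huesmann [H, Theorem 1.1] proved that $\mathfrak C$ then has a unique equivariant minimizer, which is induced by a map $T$. We regard the minimizer as a measure $Q^\infty$ on $\mathbb R^d\times\mathbb R^d\times\Omega$. All statements quoted from [H] are those of the arXiv version of June 2012.

A *semicoupling* of $\lambda$ and $\mu$ is a measure with first marginal at most $\lambda$ and second marginal $\mu$. For bounded $B$ let $Q_B$ be the cost minimizing semicoupling of $\lambda^\bullet$ and $1_B\mu^\bullet$. Put
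$$\Lambda_r=\{-2^r,\dots,2^r\}^d,\qquad B_r=\Lambda_r+[0,1)^d .$$
These are the sets used in [H] when $\mathbb Z^d$ is generated by $\{-1,0,1\}^d$. A sequence $\nu=(\nu_r)$ of probability measures on $\Lambda_r$ defines the *mixed* semicouplings
$$Q^\nu_r=\sum_h\nu_r(h)\,Q_{h+B_r}.$$
If $\nu_r$ is uniform on $\Lambda_r$, then $Q^\nu_r\to Q^\infty$ vaguely [H, Theorem 1.2].

Theorem 1.3 of [H] asserts that no mixing is needed. Let $T_{h,r}$ be the transport map of $Q_{h+B_r}$, with unused points sent to a cemetery. The assertion is that $T_{h,r}\to T$ locally in $\lambda^\bullet\otimes\mathbb P$ measure for each fixed $h$. Our first result shows that this fails, and that mixing over distances $o(2^r)$ does not help.

**Theorem 1.1.** *Let $d\ge3$, and let $\nu_r$ be supported in $[-\rho_r,\rho_r]^d$, where $\liminf_r2^{-r}\rho_r=0$. There is an admissible pair, equivariant under $\mathbb R^d$ and ergodic under $\mathbb Z^d$, with the following properties.*

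1. *Up to constant factors, $\lambda^\bullet$ is Lebesgue measure restricted to a random set and $\mu^\bullet$ is a simple point process.*
2. *Some equivariant coupling is concentrated on $\{|x-y|\le D\}$, where $D$ depends only on $d$.*
3. *Along a subsequence, $Q^\nu_r$ converges vaguely to the zero measure.*

**Corollary 1.2.** *For $d\ge3$ there is an ergodic admissible pair satisfying (1) and (2) such that, for every $h\in\mathbb Z^d$, the maps $T_{h,r}$ do not converge to $T$ locally in measure.*

Along the subsequence, the atoms near the origin receive their mass from farther and farther away. By (2), it does not help to assume that the optimal mean cost is finite for some rapidly growing cost function.

We also obtain the exact amount of mixing that is required.

**Theorem 1.3.** *Let $d\ge3$, and let $\nu_r$ be uniform on $\{-\rho_r,\dots,\rho_r\}^d$, with integers $0\le\rho_r\le2^r$. Then $Q^\nu_r\to Q^\infty$ vaguely for every admissible pair if and only if $\liminf_r2^{-r}\rho_r>0$.*

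The following heuristic lies behind the example. When a face of the cube moves, the dual prices change monotonically. The successive changes of the transport then behave like the terms of an orthogonal series, whose energy is bounded by the mean cost. Mixing samples this series at a time unrelated to the point of observation. Without mixing, each point is observed at its own time, namely when it is the centre of the cube, so a maximal function appears.

Menshov [Me] showed that maximal functions of orthogonal series can be unbounded in $L^2$. We realize this phenomenon first in a finite network and then in a Euclidean transport problem. The dyadic functions of Lemma 3.2 are modelled on the divergent rearrangements of Haar series due to Olevskii and Ul'yanov, see [KS]. Our networks are monotone networks in the sense of Minty [Mi].

Mixing was introduced by Huesmann and Sturm [HS], who couple Lebesgue measure with a point process using randomly positioned cubes. The recent convergence results of Huesmann and Wachtel [HW] for several boundary conditions also concern stationarized optimizers. Our example is consistent with both. The proof of [H, Theorem 1.3], given there as Proposition 5.7, bounds the error averaged over all centres in $\Lambda_r$ and infers that some fixed centre is good. This inference fails, because the set of bad centres depends on $r$.

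We use empty regions as insulators, and we use the third dimension to let connections cross. We make no claim about $d\le2$, or about the case where $\lambda^\bullet$ is Lebesgue measure.

### 1.1. Outline

Section 2 treats transport in periodic media. Section 3 constructs the network. In Section 4 we build the network into a given periodic medium, changing the medium only on a small part of the space. Section 5 iterates this construction and proves the main results.

## 2. Set-up

This section collects the deterministic tools. A coupling has *displacement at most $k$* if it is concentrated on $\{|x-y|\le k\}$. Displacements add when couplings are glued.

### 2.1. Optimal semicouplings

Let $\lambda$ be absolutely continuous, and let $\mu$ be finitely supported with no more mass than $\lambda$. The optimal semicoupling $q$ is unique, and its first marginal is the restriction of $\lambda$ to a set [H, Section 3]. We need two further facts.

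*Locality.* Suppose that $\mu$ is concentrated in a ball whose $\lambda$-mass exceeds the mass of $\mu$. Then $q$ takes nothing from outside the concentric ball of triple radius, since unused mass is available closer by. So $q$ depends only on the restriction of $\lambda$ to the larger ball.

*Duality.* For a continuous cost $c$ on compact spaces there are continuous functions $\alpha,\beta$ with $\beta(y)-\alpha(x)\le c(x,y)$, with equality almost everywhere for every optimal coupling [V, Theorem 5.10]. If $\lambda$ has compact support and more mass than $\mu$, apply this after adding a target that absorbs the surplus at cost zero. We obtain functions $p\ge0$ and $P$ such that
$$P(y)-p(x)\le|x-y|^2\ \text{ with equality $q$-a.e.},\qquad p=0\ \text{ a.e. on the unused mass}.\tag{2.1}$$

### 2.2. Periodic media

The points of $\mathbb L=(\mathbb Z+\frac12)^d$ are called *sites*. Given nonempty $X,Y\subset\mathbb L$, let $\lambda$ be Lebesgue measure on the unit cubes centred at $X$, and let $\mu$ be the counting measure of $Y$. The constant $D=D(d)\ge\sqrt d$ will be fixed in Lemma 4.1.

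**Definition 2.1.** A *medium* of period $\ell\in\mathbb N$ is such a pair $(\lambda,\mu)$, together with a coupling of displacement at most $D$ that moves no mass between the *period cubes* $\ell(z+[0,1]^d)$, $z\in\mathbb Z^d$. The measures and the coupling must be invariant under $\ell\mathbb Z^d$ and under each reflection $x_i\mapsto-x_i$.

The *full* medium has $X=Y=\mathbb L$ and $\ell=1$. The *sparse* medium has $X=Y=3\mathbb L$ and $\ell=3$. In both, each unit cube is sent to its centre.

Let $e\in\{\pm e_1,\dots,\pm e_d\}$. A *column* is a bi-infinite stack of period cubes in direction $e$. Consider an $\ell e$-periodic coupling $\gamma$ of $\lambda$ and $\mu$ of bounded displacement which preserves each column, with neighbouring columns being mirror images. We call it a *stream of slope $\xi$* if there are bounded functions $\alpha\ge0$ on $\operatorname{supp}\lambda$ and $\beta$ on $Y$ such that
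$$\beta(y)-\alpha(x)\le\min\{d\ell^2,\,|y-x-\xi e|^2\},\qquad \beta(y)-\alpha(x)=|y-x-\xi e|^2\quad\gamma\text{-a.e.}\tag{2.2}$$
Its *flux* $F$ is the net mass per unit area crossing the face between two consecutive period cubes of a column.

For example, send $x$ to the atom nearest to $x+\xi e$, and take $\beta=d\ell^2$ and $\alpha(x)=d\ell^2-\operatorname{dist}(x+\xi e,Y)^2$. In the full medium this is a stream of flux $\xi$. In the sparse medium, for $|\xi|\le1$, it is a stream of flux $0$.

**Lemma 2.2.** *Fix a medium and $A\ge1$. For each $\eta\ge0$ there are streams in the directions $\pm e_2$ with slope $\xi(\eta)\ge0$ and flux $g(\eta)/A$ such that*
$$\xi(\eta)+2g(\eta)=\eta .$$
*The function $g$ is nondecreasing and $1$-Lipschitz, with $g(0)=0$. Moreover, $\xi(\eta)\to\infty$ as $\eta\to\infty$.*

*Proof.* By reflection it suffices to treat $e=e_2$. Consider the periodic couplings $\gamma$ in the column of $[0,\ell]^d$. Let $\mathcal E(\gamma)$ be the cost per period divided by $\ell^d$. By symmetry, $\lambda$ and $\mu$ have the same barycentre in a period cube. Hence
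$$F(\gamma)=\ell^{-d}\int_{x\in[0,\ell]^d}(y-x)\cdot e\;d\gamma .$$

The sublevel sets of $\mathcal E$ are weakly compact, and $F$ is continuous on them. So $\mathcal E+2AF^2-2\eta F$ has a minimizer $\gamma$. For $\eta=0$ we may take $F(\gamma)=0$, by averaging $\gamma$ with its mirror image. Put $g=AF(\gamma)$ and $\xi=\eta-2g$.

By the first order condition, $\gamma$ minimizes $\mathcal E-2\xi F$. Equivalently, it minimizes the integral of $|y-x-\xi e|^2$ over a period. This is a transport problem on the column modulo $\ell e$, with the continuous cost
$$\min_{k\in\mathbb Z}|y-x-(\xi+k\ell)e|^2\le d\ell^2 ,$$
and the minimum is attained at $k=0$ for $\gamma$-a.e. pair. Thus $|(y-x)\cdot e-\xi|\le\ell/2$ almost everywhere, and duality gives (2.2) within the column. Adding a constant to both potentials makes $\alpha\ge0$.

Extend $\gamma,\alpha,\beta$ by reflection in the walls of the columns. Folding space onto one column does not increase $|y-x-\xi e|$, so (2.2) holds everywhere.

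Comparing the minimizers for $\eta>\eta'$ gives $(\xi-\xi')(g-g')\ge0$. Since $(\xi-\xi')+2(g-g')=\eta-\eta'$, both summands are nonnegative. This proves the claims on $g$ and shows $\xi\ge0$. Finally, $F\le\xi+\ell/2$ gives $\eta\le(1+2A)\xi+A\ell$. ∎

### 2.3. Rearrangement in large boxes

Call a measure *$k$-even on a box* if it can be coupled with displacement at most $k$ to a multiple of Lebesgue measure on the box. We write $\|\cdot\|$ for total mass.

**Lemma 2.3.** *Consider finitely many nonoverlapping axis-parallel boxes $B$, with sides in $[W/2,W]$, connected through common faces. Let $\lambda_B,\mu_B$ be $k$-even on $B$. Assume that $\sum_B\|\lambda_B\|=\sum_B\|\mu_B\|$ and*
$$\sum_B\Big(\big|\|\lambda_B\|-|B|\big|+\big|\|\mu_B\|-|B|\big|\Big)\le kW^{d-1}.$$
*If $W\ge C_dk$, then $\sum\lambda_B$ and $\sum\mu_B$ have a coupling of displacement at most $C_dk$.*

*Proof.* We may assume that all measures are uniform. The differences $\|\lambda_B\|-\|\mu_B\|$ are the divergence of a flow on a spanning tree of the boxes, and this flow is bounded by $kW^{d-1}$. Split the tree into $2d$ matchings and carry out the transfers one matching at a time, keeping the measure uniform on each box. All densities stay above $1/2$. Each transfer is therefore a monotone rearrangement in one coordinate, with displacement at most $2^dk$. ∎

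Evenness will always be checked as follows. Start from Lebesgue measure, or the counting measure of the sites, on such a box with integer corners. Change it within distance $k$ of one face, by total mass at most $kW^{d-1}$. Suppose that the face is tiled by congruent cubes of side at most $k$, and that the change of mass is the same over each tile. Rearranging over each tile shows that the result is $C_dk$-even for large $W$.

## 3. A Network of Menshov Type

The aim of this section is to construct a network that stores little energy per branch, although every branch can be put under a large voltage.

A *network* is a finite directed multigraph with two kinds of edges.

- Each *gap* has a *toll* $\theta\ge1$ and a *load* $f_0\in\mathbb N_0$.
- Each *branch* has a *type* in $\{1,\dots,N\}$, and there are exactly $b$ branches of each type. We put $f_0=0$ on branches.

Some nodes are *terminals*, and each terminal has a *class* in $\{1,\dots,N\}$. We write $\operatorname{div}f$ for outflow minus inflow. For a function $p$ on the nodes, $dp$ is its value at the head of an edge minus its value at the tail.

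**Proposition 3.1.** *Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing and $1$-Lipschitz with $g(0)=0$, and let $\delta,U>0$. There is a network with at most $b$ gaps and terminals in total and with*
$$\sum_{\rm gaps}\theta f_0\le\delta Nb,\tag{3.1}$$
*such that for each $t\in\{1,\dots,N\}$ there are prices $p_t\ge0$ on the nodes and a flow $f_t\ge0$ on the edges with the following properties.*

*(a) $p_t=0$ on the terminals of class at most $t$, and $\operatorname{div}f_t=\operatorname{div}f_0$ at all other nodes.*

*(b) On gaps, $0\le dp_t\le\theta$, and $dp_t=\theta$ whenever $f_t>0$.*

*(c) On branches, $dp_t\ge0$ and $f_t=g(dp_t)$. On branches of type $t$, $dp_t\ge U$.*

Let $n$ be a large perfect cube, and put $N=2^n$ and $\tau=n^{-2/3}$. The function $\hat g(\eta)=g(\tau\eta)/\tau$ satisfies the same assumptions as $g$. Identify $1,\dots,N$ with the binary words of length $n$ in lexicographic order. Let $E_t(i)$ be the length of the longest common prefix of $t$ and $i$, and let $E_{N+1}=0$. For $1\le t,k\le N$ set
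$$\varphi_k=E_k-E_{k+1},\qquad j_t=\hat g(E_t),\qquad J_{t,k}=\sum_ij_t(i)\varphi_k(i).$$

**Lemma 3.2.** *There are positive integers $C_k$ with $\sum_kC_k=3(n+1)N$ and $|J_{t,k}|\le C_k$ for all $t,k$.*

*Proof.* Let the *block* $I$ consist of all words with a given prefix of length $m$. For $t\in I$,
$$\sum_{i\in I}(E_t(i)-m)^2\le|I|\sum_{l\ge1}(2l-1)2^{-l}=3|I|.\tag{3.2}$$

For $k<N$ let $I$ be the smallest block containing $k$ and $k+1$, and put $C_k=3|I|$. The function $\varphi_k$ vanishes off $I$ and has sum zero. If $t\notin I$, then $j_t$ is constant on $I$, so $J_{t,k}=0$. If $t\in I$, then
$$J_{t,k}=\sum_I\big(j_t-\hat g(m)\big)(E_k-m)-\sum_I\big(j_t-\hat g(m)\big)(E_{k+1}-m).$$
On $I$ we have $0\le j_t-\hat g(m)\le E_t-m$. By (3.2) and the Cauchy–Schwarz inequality, both sums lie in $[0,3|I|]$. Likewise $0\le J_{t,N}\le3N=:C_N$.

Each block with at least two elements arises for exactly one $k<N$, and the sizes of these blocks add up to $nN$. ∎

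*Proof of Proposition 3.1.* We build a network for $\hat g$ and rescale it at the end.

*(i) Weights.* Let $a\ge n$ be a large integer and put $a_k=2^{N-k}a$. On $\mathbb Z^N$ let $u$ be the indicator function of $\prod_k\{a_k,\dots,2a_k-1\}$, and let $u_k$ be that of its face $z_k=a_k$. Define
$$w=n\,u*u,\qquad w_k=n\,u_k*u,\qquad b=\|w\|_1=n\prod_ka_k^2 .$$
Writing $\partial_kw(z)=w(z)-w(z-e_k)$, we have
$$\partial_kw=w_k-w_k(\cdot-a_ke_k),\qquad\|w_k\|_1=\frac b{a_k},\qquad\|\partial_k\partial_lw\|_1\le\frac{4b}{a^2}.$$
Let $v_i=(\varphi_k(i))_k\in\mathbb Z^N$ and
$$\varepsilon_i=w-w(\cdot-v_i)-\sum_k\varphi_k(i)\,\partial_kw .$$
Telescoping along a lattice path from $0$ to $v_i$ expresses $\varepsilon_i$ as a sum of $O_n(1)$ signed translates of second differences of $w$. Hence $\|\varepsilon_i\|_1=O_n(b/a^2)$.

*(ii) The network.* The nodes are the points $z\in V=\prod_k\{a_k,\dots,5a_k\}$, together with a terminal $(z,k)$ of class $k$ for each $z\in V$ and each $k$. Put
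$$p_t(z)=\sum_{k\ge t}z_k\in[a_t,10a_t],\qquad p_t(z,k)=\big(p_t(z)-p_k(z)\big)_+ .$$
The edges are:

- $w(z)$ branches of type $i$ from $z$ to $z+v_i$;
- whenever $w_k(z)>0$, a *grid gap* from $z$ to $z+a_ke_k$, with toll $a_k$ and load $C_kw_k(z)$;
- a *terminal gap* from $(z,k)$ to $z$, with toll $p_k(z)$ and load
$$m_k(z)=2C_k|\partial_kw(z)|+n\sum_i|\varepsilon_i(z)| .$$

All endpoints are nodes, because $|\varphi_k|\le n\le a$. The number of gaps and terminals is at most $3N|V|$, which is at most $b$ for large $a$. For large $a$ we also have
$$\sum\theta f_0\le\sum_kC_kb+\sum_k10a_k\Big(\frac{4C_kb}{a_k}+O_n(b/a^2)\Big)\le250\,nNb .$$

*(iii) The flows.* On a branch of type $i$ we have $dp_t=\sum_{k\ge t}\varphi_k(i)=E_t(i)$, and we set $f_t=j_t(i)$. Note that $E_t(t)=n$.

On a grid gap in direction $k$ we have $dp_t=a_k1_{k\ge t}$. We set $f_t=1_{k\ge t}(C_k-J_{t,k})w_k(z)$, which is nonnegative by Lemma 3.2.

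On $V$, the divergence of these two parts of $f_t$ exceeds the divergence $\sum_kC_k\partial_kw$ of the grid loads by
$$\Delta_t=\sum_{k<t}(J_{t,k}-C_k)\,\partial_kw+\sum_ij_t(i)\,\varepsilon_i .$$
Since $0\le j_t\le n$, we have $|\Delta_t|\le\sum_{k\le t}m_k$. On the terminal gap from $(z,k)$ put
$$f_t=\begin{cases}0,&k<t,\\ \sum_{l\le t}m_l(z)+\Delta_t(z),&k=t,\\ m_k(z),&k>t.\end{cases}$$
This is nonnegative and gives (a). On the same gap $dp_t=\min\{p_t(z),p_k(z)\}$, which equals the toll for $k\ge t$. This gives (b).

*(iv) Rescaling.* All tolls are at least $n$ and all loads are multiples of $n$. Multiply tolls, loads, prices and flows by $\tau$. The tolls remain at least $1$, the loads remain integers, and $\hat g$ is replaced by $g$. The sum in (3.1) is now at most $250\,n^{-1/3}Nb$, while $dp_t=n^{1/3}$ on branches of type $t$. It remains to choose $n$ large. ∎

## 4. Construction

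We now turn the network into a transport problem. Fix a medium of period $\ell$, a number $M>0$ and an integer $K\ge10$. Apply Lemma 2.2 with $A=K^{d-1}$, and choose $U$ such that
$$\xi(\eta)\ge2M+\sqrt{d\ell^2+1}\qquad\text{for }\eta\ge U.\tag{4.1}$$
Take the network of Proposition 3.1 for this $g$, this $U$ and $\delta=1/K$.

Parallel to each gap we add $f_0$ directed paths, called *chains*. Each consists of $\lceil\theta\rceil$ new edges, called *idle branches*, and has new interior nodes. By (3.1) there are at most $2Nb/K$ idle branches. Extend $p_t$ linearly along each chain and put $f_t=f_0=0$ there. Then $0\le dp_t\le1$ on idle branches. The original branches will be called *typed*.

Let $R\to\infty$, and let $W$ be a multiple of $3\ell$ with
$$R/\log R\le W=o(R).$$
Put $\bar R=\lfloor R/W\rfloor$. All statements in this section are for large $R$. Constants in $O(\cdot)$ may depend on everything fixed above, but not on $R$ or $W$.

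### 4.1. The device

Coordinates in this subsection are in units of $W$. A *brick* is a cube $z+[0,1]^d$ with $z\in\mathbb Z^d$. Let $Z$ be twice the total number of branches. The integer $L$ is specified below.

*Branches.* Leg $0$ consists of
$$\begin{aligned}
\text{the cell }\ &[0,K]\times[1,L+1]\times[0,K]^{d-2},\\
\text{the wire }\ &[K+1,K+1+2L]\times[0,1]^{d-1},\\
\text{the elbow }\ &\big([0,K]\times[0,1]\times[0,K]^{d-2}\big)\cup\big([K,K+1]\times[0,1]^{d-1}\big).
\end{aligned}$$
For $0\le j<Z$, leg $j$ is its translate by $j\big((K+1)e_1+2e_2\big)$.

Legs $2j$ and $2j+1$ are joined by a *cap*. It consists of the prolongations of both cells to height $x_2=4j+L+4$, and one brick connecting them in the top layer. These two legs and their cap represent one branch, oriented from the free end of wire $2j$ to the free end of wire $2j+1$.

The branches of type $t$ use the legs $2b(N-t)\le j<2b(N-t+1)$, and the idle branches use the remaining legs. With $S=2b(K+1)$, the cells of type $t$ lie in the slab
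$$(N-t)S\le x_1\le(N-t+1)S.\tag{4.2}$$

*Nodes.* All further bricks have $x_i\in[0,1]$ for $i\ge4$. Each node gets a *bus*, which is a row of bricks with $x_2\in[0,2Z-1]$ and $x_3\in[2,3]$. The buses are placed at spacing $4$ in the direction $e_1$, starting at $x_1=2L+Z(K+1)+4$. Prolong each wire until it passes under the bus of the node to which it belongs. Connect it to that bus by a brick in the layer $x_3\in[1,2]$.

Each gap and each terminal gets its own row of bricks in direction $e_1$, with $x_3\in[4,5]$ and $x_2\in[2j,2j+1]$ for some $0\le j<Z$. There are enough positions, since $b\le Z$. These rows are connected to buses by bricks in the layer $x_3\in[3,4]$, as follows.

- The row of a gap joins the buses of its two endpoints. In a middle brick of the row we remove a slab adjacent to a face perpendicular to $e_1$. Its thickness in the original units is $\lceil\sqrt{4LW\theta}\,\rceil=o(W)$. Each of the two remaining parts belongs to the node to which it is attached.
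- The row of a terminal of class $k$, called its *probe*, runs from its bus to $x_1=\bar R+(N-k+1)S$.

We take $L$ maximal such that everything except the probes lies in $\{x_1\le\bar R\}$. Thus $2L=\bar R-O(1)\to\infty$.

Cells and wires are called *tubes*. A *conductor* is an elbow, a cap, or a bus together with all connecting bricks, prolongations and rows belonging to its node. Each conductor consists of $O(1)$ bricks, some slightly shortened, connected through common faces. The layout has the following property.

**(G)** Two distinct tubes or conductors are at distance less than one brick length only in two cases. Either they are two conductors facing each other across a removed slab, or they are a tube and a conductor at one of its ends. In the second case, the points of the conductor at distance less than one brick length from the tube lie beyond the hyperplane of that end.

*Filling.* Typed cells are filled with the given medium. All tubes of idle branches are filled with the sparse medium. Everything else is filled with the full medium, with two exceptions for each chain. In the conductor brick where the chain starts, we delete from $Y$ the layer of $W^{d-1}$ sites next to the wire. In the conductor brick where it ends, we delete the corresponding layer from $X$.

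The result is called a *device*. On the conductor of a node $v$, the mass of $\lambda$ exceeds that of $\mu$ by $W^{d-1}\operatorname{div}f_0(v)$.

*Packing.* Translate the device by the lattice generated by
$$Z\big((K+1)e_1+2e_2\big),\qquad\lceil(1+4/K)L\rceil e_2,\qquad(K+1)e_i\quad(i\ge3).$$
The copies are at least one brick length apart, for the following reasons.

- The device lies in $\{0\le x_i\le K\}$ for $i\ge3$.
- The function $x_2-2x_1/(K+1)$ is invariant under the first vector, and varies on the device by at most $(1+\frac4{K+1})L+O(1)$.
- The device lies in $\{x_1,x_2\ge0\}$, and each of its points has $x_1\le Z(K+1)-1$ or $x_2\le2Z-1$.

The typed cells of the copies have density
$$\frac{2Nb}Z\Big(\frac K{K+1}\Big)^{d-1}\frac L{\lceil(1+4/K)L\rceil}\ge1-\frac{C_d}K .$$

### 4.2. The new medium

We return to the original units. Suppose that a coupling of the infinite medium is restricted to the pairs with both points in a tube. Some mass of $\lambda$ and $\mu$ then remains unmatched near the two ends. We call it the *leftover*, and we assign it to the adjacent conductor bricks.

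**Lemma 4.1.** *If $D=D(d)$ is large enough, the device has a coupling of displacement at most $D$ which agrees on typed cells with the coupling of the given medium.*

*Proof.* Typed cells are unions of period cubes, so the given coupling restricts to them.

In an idle tube, let each unit cube send a fraction of its mass to the atom $3^d$ units downstream, and the rest to its own centre. The fraction is $1$ in wires and $1/A$ in cells. The leftover is $\mu$-mass $W^{d-1}$ at the upstream end and $\lambda$-mass $W^{d-1}$ at the downstream end.

With these leftovers, every elbow, cap and interior node of a chain is balanced. So is each of the two bricks where a chain starts or ends, because of the deleted layers. Lemma 2.3 applies to each of these sets with $k$ depending only on $d$. All remaining unit cubes are sent to their centres. ∎

Let $\ell'$ be a large multiple of $2W$. Keep the copies of the device that lie in $[W,\ell'/2-W]^d$, and extend by the coordinate reflections and by $\ell'\mathbb Z^d$. By Lemma 4.1 this is a medium $(\lambda',\mu')$ of period $\ell'$. It agrees with the given medium on all typed cells, since the given medium is invariant under the same maps.

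Call a point *deep* if it lies in a typed cell, at distance at least $4W$ from the complement of that cell. For large $\ell'$, the deep points have density at least $1-C_d/K$.

### 4.3. Cutting a device

Let $\lambda,\mu$ now denote the measures of a single device in its original position. Let $q_c$ be the optimal semicoupling of $\lambda$ and $\mu_c=1_{\{y_1<cW\}}\mu$. Put
$$\mathcal I_t=\big[\bar R+(N-t)S,\ \bar R+(N-t+1)S-1\big].$$
For $c\in\mathcal I_t$ the cut affects only the probes of class at most $t$. From each of these it removes at least the atoms of the last brick.

**Lemma 4.2.** *Let $\Gamma$ be a cell of type $t$. Uniformly in $c\in\mathcal I_t$,*
$$q_c\{(x,y)\in\Gamma\times\Gamma:\ |x-y|\le2M\}=O(W^d).$$

The volume of $\Gamma$ is $ALW^d$, which is of larger order.

*Proof.* We construct approximate dual prices and a competitor that nearly attains the dual value.

*(i) Prices.* Choose a stream along each tube, in the direction of its branch. Write $\eta=dp_t$ for that branch.

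- On a typed branch, use the stream of Lemma 2.2 with slope $\xi(\eta)$ in the cells, and the stream of slope $g(\eta)$ in the wires.
- On an idle branch, use the stream of slope $\eta/3$ in all four tubes.

In every tube the total flux is $f_tW^{d-1}$.

Define $\Pi=4LWp_t(v)$ on the conductor of each node $v$. Extend $\Pi$ continuously along each branch, so that it is constant on elbows and caps and has gradient $2\xi e$ in a tube with direction $e$ and slope $\xi$. This is consistent, since the increase along a typed or idle branch is, respectively,
$$2\xi(\eta)\cdot2LW+2g(\eta)\cdot4LW=4LW\eta,\qquad \tfrac{2\eta}3\cdot6LW=4LW\eta .$$
We have $0\le\Pi\le O(R)$. Put $p=P=\Pi$ on conductors. On tubes put
$$p=\Pi+\alpha\ge0,\qquad P=\Pi+\beta-\xi^2,$$
with the potentials from (2.2). Define $\sigma(x,y)=|x-y|^2+p(x)-P(y)$. For $x,y$ in the same tube,
$$\sigma(x,y)=|y-x-\xi e|^2-\big(\beta(y)-\alpha(x)\big)\ge0,\tag{4.3}$$
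with equality almost everywhere for the stream.

We also have $\sigma\ge0$ within a conductor, and whenever $|x-y|\ge W$, since $R=o(W^2)$. By (G), two cases remain. Across a slab, $|x-y|^2\ge4LW\theta\ge|\Pi(x)-\Pi(y)|$ by Proposition 3.1(b), so $\sigma\ge0$. For a tube and an adjacent conductor, $|\Pi(x)-\Pi(y)|=O(|x-y|)$, so $\sigma\ge-O(1)$. In this last case $y$ lies within distance $W$ of a conductor, and there are $O(W^d)$ such atoms. Therefore
$$\int\sigma_-\,dq_c=O(W^d).\tag{4.4}$$

*(ii) A competitor $\tilde q$.* In each tube use the restriction of its stream.

Across each slab send mass $f_tW^{d-1}$, taken evenly from the last $\lceil f_t\rceil$ layers on the tail side, to the opposite atoms in the first $\lceil f_t\rceil$ layers on the head side. This mass travels a distance $\sqrt{4LW\theta}+O(1)$. By Proposition 3.1(b), $\sigma=O(\sqrt R)$ on these pairs.

Now consider the remaining mass in each conductor, together with the leftovers. By Proposition 3.1(a) it is balanced, except at the terminals of class at most $t$. At such a terminal we multiply $\mu$ on the last brick of the probe by a factor $1+O(1/W)$, chosen to restore the balance. Each brick has been changed near at most one face, so the measures on each brick are $O(1)$-even. Lemma 2.3 couples them, in each conductor, with displacement $O(1)$. These pairs have total mass $O(W^d)$, and $\sigma=O(1)$ on them.

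Finally, discard all pairs with $y_1\ge cW$. This removes the atoms whose weights were multiplied. We obtain a semicoupling $\tilde q$ of $\lambda$ and $\mu_c$ with
$$\int\sigma\,d\tilde q=O(\sqrt R\,W^{d-1})+O(W^d)=O(W^d).$$
Its unused mass lies in the terminals of class at most $t$, where $p=0$.

*(iii) Comparison.* Since $p\ge0$, every semicoupling $q$ of $\lambda$ and $\mu_c$ satisfies
$$\int|x-y|^2\,dq\ge\int\sigma\,dq+\int P\,d\mu_c-\int p\,d\lambda ,$$
and equality holds for $\tilde q$. Thus $\int\sigma\,dq_c\le\int\sigma\,d\tilde q$. Together with (4.4) this gives $\int\sigma_+\,dq_c=O(W^d)$.

In $\Gamma$ the slope satisfies (4.1), by Proposition 3.1(c). So (4.3) and (2.2) give $\sigma\ge(\xi-2M)^2-d\ell^2\ge1$ on the set in the statement. ∎

### 4.4. Insulation

**Lemma 4.3.** *Let $B$ be a box with sides at most $3R$. The optimal semicoupling $q$ of $\lambda'$ and $1_B\mu'$ moves no mass between devices. Its restriction to each device is therefore the optimal semicoupling for that device alone.*

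*Proof.* A *component* is a connected component of the union of all bricks of all devices, with the slabs filled in. Distinct components are at distance at least $W$. By Lemma 4.1, each carries equal masses of $\lambda'$ and $\mu'$. Any two of its points are joined within it by a path of length $O(R)$.

By locality we may restrict $\lambda'$ to a large finite union of components. Take $p,P$ as in (2.1), and put $s=R^{(d+1)/(d+2)}$. Then $\sqrt R=o(s)$ and $Rs=o(W^2)$.

Every ball of radius $s$ centred in a component has $\lambda'$-mass at least a constant times $s^d$. The cost of $q$ is at most $D^2\mu'(B)=O(R^d)$. So the mass moved farther than $s$ is $O(R^d/s^2)=O(s^d/R)$. Hence every such ball contains a point $z\in\operatorname{supp}\lambda'$ for which either $p(z)=0$, or $p(z)=P(y)-|z-y|^2$ for an atom $y$ with $|z-y|\le s$. In both cases (2.1) gives
$$p(z)\le p(x)+(|x-z|+s)^2\qquad\text{for all }x\in\operatorname{supp}\lambda'.$$
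Apply this to $O(R/s)$ such points along a path, and then use (2.1) once more. For $x\in\operatorname{supp}\lambda'$ and an atom $y\in B$ in the same component, we get
$$P(y)\le p(x)+O(Rs).$$

Let $\pi(\mathcal C)$ be the infimum of $p$ on a component $\mathcal C$. If $q$ moves mass from $\mathcal C$ to another component $\mathcal C'$, then $\pi(\mathcal C)+W^2\le\pi(\mathcal C')+O(Rs)$. Hence $\pi(\mathcal C')>\pi(\mathcal C)\ge0$.

Suppose that some component imports mass, and choose an importing component $\mathcal C'$ with maximal $\pi$. It exports nothing. All its $\lambda'$-mass is used, since $\pi(\mathcal C')>0$. So it receives more than $\lambda'(\mathcal C')=\mu'(\mathcal C')$, which is impossible. ∎

## 5. Proofs of the Main Results

Let $\nu_r,\rho_r$ be as in Theorem 1.1, and restrict $r$ to a subsequence along which $2^{-r}\rho_r\to0$.

Lemma 4.2 controls most points of a cell for each position of the cut. We need to control the particular points at the centre of the cube. For this purpose we average over a dilation parameter $\kappa$, which is scaled away at the end.

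### 5.1. The inductive step

For a medium of period $\ell$, let $q_B$ be the optimal semicoupling of $\lambda$ and $1_B\mu$. Write $B(x,M)$ for the ball of radius $M$ around $x$, and define
$$\Theta(r,\kappa,M)=\sum_h\nu_r(h)\,\ell^{-d}\int_{[0,\ell]^d}q_{x+\kappa(h+B_r)}\big(B(x,M)\times B(x,M)\big)\,dx .$$
The integrand is at most $|B(0,M)|$. For given $\kappa$ and almost every $x$, no atom lies on the boundary of the cube, so the integrand is locally constant in $\kappa$. Hence $\Theta$ is continuous in $\kappa$.

**Proposition 5.1.** *Let a medium of period $\ell$, numbers $M,H,\epsilon>0$, and a nondegenerate compact interval $\mathcal K\subset[1,2]$ be given. For all large $r$ there are a medium whose period is a multiple of $\ell$, and a nondegenerate compact interval $\mathcal K'\subset\mathcal K$, such that:*

*(i) the two media, including their couplings, agree on $B(x,H)$ for all $x$ outside a set of density less than $\epsilon$;*

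*(ii) in the new medium, $\Theta(r,\kappa,M)<\epsilon$ for all $\kappa\in\mathcal K'$.*

*Proof.* Let $\kappa_0=\min\mathcal K$ and $R=\kappa_02^r$. Let $W$ be the least multiple of $3\ell$ above $\max\{2\rho_r+2,\,R/\log R\}$. Use the medium of Section 4, with $K$ so large that the points which are not deep have density less than $\epsilon/(2+2|B(0,M)|)$. Then (i) holds for large $r$. The points which are not deep contribute at most $\epsilon/2$ to $\Theta$.

Let $\kappa$ be uniformly distributed on $[\kappa_0,\kappa_0+2^{-r}W]$, which lies in $\mathcal K$ for large $r$. Fix $h\in\operatorname{supp}\nu_r$. Every face of $\kappa(h+B_r)$ is at distance between $(\bar R-1)W$ and $(\bar R+3)W$ from the origin.

Let $x$ be a deep point of a cell $\Gamma$ of type $t$. Use the coordinates of its device, undoing translations and reflections. In every coordinate direction other than $+e_1$, the device extends at most $R/2+O(W)$ from $x$. So only one face of $x+\kappa(h+B_r)$ meets it. This face lies in a hyperplane $\{y_1=cW\}$, and $c\in\mathcal I_t$ by (4.2) and the definition of deep points.

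By Lemma 4.3, the optimal semicoupling restricted to the device is $q_c$ for almost every $\kappa$. Moreover, $c$ is affine in $\kappa$ with slope at least $2^{r-1}/W$, so its distribution has density at most $2$. Fubini's theorem and Lemma 4.2 give
$$\begin{aligned}
\mathbb E_\kappa\int_{x\in\Gamma\text{ deep}}q_{x+\kappa(h+B_r)}\big(B(x,M)^2\big)\,dx
&\le2\int_{\mathcal I_t}\int_{x\in\Gamma\text{ deep}}q_c\big(B(x,M)^2\big)\,dx\,dc\\
&\le2|B(0,M)|\int_{\mathcal I_t}q_c\{(x,y)\in\Gamma^2:|x-y|\le2M\}\,dc\\
&=O(W^d).
\end{aligned}$$
Since $|\Gamma|=ALW^d$, we obtain $\mathbb E_\kappa\Theta\le\epsilon/2+O(1/L)<\epsilon$ for large $r$. Continuity of $\Theta$ now gives $\mathcal K'$. ∎

### 5.2. The limit

*Proof of Theorem 1.1.* Start with the full medium and $\mathcal K_0=[1,2]$. At step $k\ge1$ apply Proposition 5.1 with $M=k$, $\epsilon=2^{-k-1}$ and $H=H_k$. This gives an integer $r_k>r_{k-1}$, a medium of period $\ell_k$, and an interval $\mathcal K_k\subset\mathcal K_{k-1}$. We shrink $\mathcal K_k$ so that it avoids the $k$-th rational number.

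The radii $H_k\ge k$ are chosen increasing and so large that the following holds. For $j<k$, $\kappa\in[1,2]$ and $h\in\Lambda_{r_j}$, the semicoupling $q_{x+\kappa(h+B_{r_j})}$ of the $j$-th medium is unaffected by changes outside $B(x,H_k)$. This is possible, uniformly in $x$, by locality and periodicity.

Choose $\kappa\in\bigcap_k\mathcal K_k$. It is irrational.

Let $\Omega$ be the inverse limit of the tori $\mathbb R^d/\ell_k\mathbb Z^d$, with Haar measure $\mathbb P$ and with $\mathbb R^d$ acting by translation. Its characters have rational frequencies. So no nontrivial character is trivial on $\kappa\mathbb Z^d$, and this subgroup acts ergodically.

For $\omega=(\omega_k)$, translate the $k$-th medium by $\omega_k$. By Proposition 5.1(i) and the Borel–Cantelli lemma, these media almost surely become constant on every bounded set. Call the limit $(\lambda^\omega,\mu^\omega)$, and set it to zero on the invariant exceptional set. The limit is equivariant and comes with an equivariant coupling of displacement at most $D$. The two intensities are therefore equal. They are positive, because with probability at least $1/2$ the limit agrees with the full medium near the origin.

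With probability at least $1-2^{-j-1}$, the limit agrees with the translated $j$-th medium on $B(0,H_{j+1})$. For $j\ge M$, Proposition 5.1(ii) therefore gives
$$\sum_h\nu_{r_j}(h)\,Q_{\kappa(h+B_{r_j})}\big(B(0,M)\times B(0,M)\times\Omega\big)\le2^{-j-1}\big(1+|B(0,M)|\big).$$

Now dilate space by $1/\kappa$, and multiply both measures by a common constant to make the intensity one. Both operations preserve optimal semicouplings. The resulting pair is admissible, is ergodic under $\mathbb Z^d$, and satisfies (1), (2) and (3). ∎

*Proof of Corollary 1.2.* Take $\nu_r=\delta_0$. By (3) and equivariance, for fixed $h$ and every bounded Borel set $E$,
$$(\lambda^\bullet\otimes\mathbb P)\{(x,\omega):\ x\in E,\ T_{h,r_j}(x,\omega)\in E\}=Q_{h+B_{r_j}}(E\times E\times\Omega)\to0 .$$
For large $M$, the set $\{|x|\le M,\ |T(x,\omega)|\le M\}$ has positive measure. Taking $E=B(0,M+1)$ shows that $T_{h,r_j}$ does not converge to $T$ in measure on this set. ∎

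### 5.3. Macroscopic mixing

*Proof of Theorem 1.3.* Necessity follows from Theorem 1.1.

Suppose that $\liminf2^{-r}\rho_r>0$. There is a constant $\varepsilon\in(0,1)$ such that, for large $r$, the uniform measure on $\Lambda_r$ equals $\varepsilon\nu_r+(1-\varepsilon)\nu'_r$ for some probability measure $\nu'_r$. The first marginals of $Q^\nu_r$ and $Q^{\nu'}_r$ are bounded by $\lambda^\bullet\otimes\mathbb P$. So both sequences are vaguely relatively compact, and their limit points obey the same bound.

Let $Q,Q'$ be limits along a common subsequence. By [H, Theorem 1.2],
$$\varepsilon Q+(1-\varepsilon)Q'=Q^\infty .$$
The right hand side has first marginal $\lambda^\bullet\otimes\mathbb P$ and is concentrated on the graph of $T$. Hence the same is true of $Q$, and $Q=Q^\infty$. ∎

## References

[H] M. Huesmann, *Optimal transport between random measures*, arXiv:1206.3672, June 2012. A revised version appeared in Ann. Inst. H. Poincaré Probab. Statist. 52 (2016), 196–232.

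[HS] M. Huesmann and K.-T. Sturm, *Optimal transport from Lebesgue to Poisson*, Ann. Probab. 41 (2013), 2426–2478.

[HW] M. Huesmann and A. Wachtel, *Asymptotic transportation cost of the optimal matching subject to different boundary conditions*, arXiv:2611.17066, 2026.

[KS] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*, American Mathematical Society, 1989.

[Me] D. Menchoff, *Sur les séries de fonctions orthogonales*, Fund. Math. 4 (1923), 82–105.

[Mi] G. J. Minty, *Monotone networks*, Proc. Roy. Soc. London Ser. A 257 (1960), 194–212.

[V] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.
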